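# CSI-Free Positioning of Movable Antenna Arrays: The Exact Value of Linearly Many Rate Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**—A movable antenna (MA) array without channel state information (CSI) must choose its positions from noisy reports of the sum rate. The existing guarantee for a multiuser array assumes that the antennas interact only in pairs and that a combinatorial maximization is solved exactly. We remove both assumptions and determine the best achievable gain. We consider $M$ antennas on separate segments, serving $cM$ devices under Rayleigh fading with maximum-ratio, zero-forcing, or regularized zero-forcing precoding. Although the channel has $\Theta(M^2)$ unknown coefficients, a polynomial-time algorithm raises the sum rate by $(\mathsf A-\varepsilon)\sqrt M$ from $O(M)$ scalar reports, where $\mathsf A$ is the value of a martingale control problem. Conversely, no policy using $O(M)$ reports gains more than $(\mathsf A+o(1))\sqrt M$, whatever its adaptivity or computing power, and $o(M)$ reports gain only $o(\sqrt M)$. Under zero-forcing, the attainable fraction of the oracle's gain tends to one at light loading and to zero at full loading.

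## I. Introduction

A movable antenna (MA) array improves a multiuser link by relocating its elements [1]. Choosing the locations is a hard optimization problem even when the channel is known at every candidate position. Without channel state information (CSI), the controller must also learn the objective, and each configuration it visits returns one noisy number.

Several methods work from such feedback. They include zeroth-order ascent [2], bandit policies for a single antenna [3] or a rigid array [4], and random probing of reflecting surfaces [5]. Choi, Tae, Lee, and Hong [6] formulated the problem for $M$ antennas coupled through the sum rate. They proved a dynamic regret of $\tilde O(M^{5/4}T^{7/8}V_T^{1/8})$ over $T$ slots with variation budget $V_T$. Their proof assumes a reward with only unary and pairwise terms and an exact maximizer of the acquisition function. They also report that higher-order interactions grow with the loading. This leaves open how many reports the true sum rate requires, how much those reports can gain, and how the answer depends on the loading.

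The closest mathematical results concern Gaussian spin glasses. Subag [7], Montanari [8], and El Alaoui, Montanari, and Sellke [9] optimize them by orthogonal increments of a fractional configuration, using exact derivatives. In [9], the resulting value is expressed as a martingale control problem. Huang and Sellke [10] show that, for even models, algorithms with Lipschitz dependence on the coefficients do no better. We borrow the incremental construction and the form of the control problem from this work.

Three obstacles separate those results from the positioning problem. First, the controller receives noisy values rather than derivatives. Second, the sum rate is not a Gaussian process. Its interactions of all orders are functions of the same channel coefficients, and its law after adaptive measurements has no usable closed form. Third, a converse must cover policies with no stability property at all.

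We make the following contributions.

- We give an algorithm, ProbeSplit, that gains $(\mathsf A-\varepsilon)\sqrt M$ in the true sum rate from $O(M)$ reports. It estimates neither the channel nor any interaction coefficient.
- We prove that $\mathsf A$ is optimal among all policies with a linear budget, and that a linear budget is necessary. The main tool is a Gaussian comparison inequality that remains valid after adaptive measurements.
- We account for speed and energy limits, and show how the loading determines the cost of working without CSI.

Section II states the problem, and Section III defines $\mathsf A$ and the algorithm. Section IV proves the main theorem. Section V derives its consequences, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and $\operatorname{dg}$ keeps the diagonal of a matrix. For $u,v\in(\mathbb R^G)^M$,
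$$\langle u,v\rangle=\frac1M\sum_m u_m\cdot v_m,\qquad |u|^2=\langle u,u\rangle,\qquad \|u\|_\infty=\max_m\|u_m\|.$$
A partition $\Pi$ of the antennas acts on such vectors by averaging over its cells. We call $u$ *$\Pi$-measurable* if $\Pi u=u$, and write $w\perp\Pi$ if $\Pi w=0$. Constants $C$ depend neither on $M$ nor on the policy. Terms $o(1)$ vanish as $M\to\infty$ with all other parameters fixed.

## II. System Model and Problem Formulation

### A. System Model

An access point with $M$ MAs serves $K=\lfloor cM\rfloor$ devices, where the loading $c\in(0,1)$ is fixed. Each antenna moves on its own segment, which has $G\ge2$ grid positions. A configuration is a vector $x\in\{1,\dots,G\}^M$.

Let $h_{mk}(a)$ be the channel from position $a$ of segment $m$ to device $k$. These channels are jointly circular Gaussian and independent across $(m,k)$, with
$$\mathbb E\,h_{mk}(a)\overline{h_{mk}(b)}=\rho_{ab}/M.$$
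Here $\rho$ is any fixed positive definite correlation matrix. For example, $\rho=I$ describes consecutive segments of a half-wavelength grid under three-dimensional isotropic scattering.

Write $H(x)=[h_{mk}(x_m)]\in\mathbb C^{M\times K}$ and $\Psi=H^{\mathsf H}H$. As in [6], the precoder is $H\psi(\Psi)$ with columns normalized to unit length. The choices $\psi(\lambda)=1$, $1/\lambda$, and $1/(\lambda+\kappa)$ with $\kappa>0$ give maximum-ratio transmission (MRT), zero-forcing (ZF), and regularized ZF. Each stream has power $P>0$, and the receiver noise has unit power. The reward is
$$g(x)=\sum_{k=1}^K\ln\big(1+\mathrm{SINR}_k(x)\big).$$
Its mean $\bar g$ does not depend on $x$ and is the mean rate of a fixed array.

The positioning controller knows the channel statistics. Of the realization it sees only the reports
$$r_t=g(x_t)+\epsilon_t,$$
where the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed.

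### B. Problem Formulation

The *history* consists of the past reports and the controller's random seed. A policy chooses each $x_t$ from the history and outputs $\hat x$ after $n$ reports. The optimal normalized gain and the oracle's gain are
$$\mathsf G_M(n)=\sup_{\text{policies}}\frac{\mathbb E\,g(\hat x)-\bar g}{\sqrt M},\qquad \mathsf O_M=\frac{\mathbb E\max_xg(x)-\bar g}{\sqrt M}.$$
Speed and energy limits are added in Section V.

## III. Positioning by Gradual Commitment

### A. The Kernel of the Sum Rate

By the Schur product theorem, there are linearly independent unit vectors $\varphi_1,\dots,\varphi_G\in\mathbb R^G$ with $\varphi_a\cdot\varphi_b=|\rho_{ab}|^2$. We identify $x$ with $(\varphi_{x_m})_m$.

Let $\mathcal P$ be the simplex spanned by the $\varphi_a$, and let $\bar\varphi$ be its center. Put $\mathcal P_\beta=(1-\beta)\mathcal P+\beta\bar\varphi$. A point $u\in\mathcal P^M$ has barycentric coordinates $u_m(a)$, which define a product distribution $\pi_u$ on configurations with mean $u$. A vector is *tangent* if each of its components is parallel to $\mathcal P$.

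Let $e_1=\lambda\psi$, $e_2=\lambda\psi^2$, and $e_3=e_2+Pe_1^2$. A bar over a function of $\lambda$ denotes its mean under the Marchenko–Pastur law of ratio $c$ and mean one. Define
$$\chi=\frac{P\bar e_1^2}{\bar e_3-P\bar e_1^2}\Big(\frac{2e_1}{\bar e_1}-\frac{e_3}{\bar e_3}\Big),\qquad \chi(1+c+2\sqrt c\cos\vartheta)=\chi_0+2\sum_{r\ge1}\chi_r\cos r\vartheta,$$
$$\xi(q)=\sum_{r\ge1}r\chi_r^2q^r.\tag{1}$$
The function $\chi$ is nonconstant and analytic near the support of that law. Hence $\xi$ is nonzero and has radius of convergence greater than one.

Lemma 2 shows that $\xi(\langle x,y\rangle)$ is the limiting covariance of the reward. Under MRT, $\xi$ is quadratic. Under ZF, $\chi$ is affine in $1/\lambda$, and the Poisson kernel expansion gives
$$\xi(q)\propto q/(1-cq)^2.\tag{2}$$
Orders three and higher then carry the fraction $c^2(3-2c)$ of the variance.

### B. Commitment Plans

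A *plan* is a martingale $X_0,\dots,X_J$ in $\mathcal P$ on a finite rooted probability tree. Thus each node carries a point of $\mathcal P$ equal to the weighted average of the points at its children. Put
$$q_j=\mathbb E\|X_j\|^2,\qquad \tau_0=\xi'(q_0),\qquad \tau_j=\xi'(q_j)-\xi'(q_{j-1})\quad(j\ge1).$$
For a law $\mathcal L$ on $\mathbb R^G$, let $\omega(\mathcal L)$ be the maximum of $\mathbb E[Z\cdot D]$ over couplings of $Z\sim N(0,I)$ and $D\sim\mathcal L$. Define
$$\boxed{\ \mathsf A=\sup_{\text{plans}}\ \sum_{j=0}^{J-1}\sqrt{\tau_j}\;\mathbb E\,\omega\big(\mathrm{Law}(X_{j+1}-X_j\mid\text{node at depth }j)\big).\ }\tag{3}$$
The sum is the *value* of the plan. Informally, committing the array further exposes a new field of variance $\tau_j$ at each antenna, and the next step aligns with that field.

Choosing an optimal coupling at each node produces independent standard Gaussian vectors $Z_j$, and the value becomes
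$$\mathbb E\Big[X_J\cdot\sum_j\sqrt{\tau_j}Z_j\Big].\tag{4}$$
Let $\omega_0=\mathbb E\max_aZ\cdot\varphi_a>0$. Then
$$\omega_0\sqrt{\xi'(1/G)}\le\mathsf A\le\omega_0\sqrt{\xi'(1)}.\tag{5}$$
The upper bound follows from (4). For the lower bound, use the one-step plan that selects the best vertex, and note that $q_0\ge1/G$.

### C. Probing and Splitting

For $u\in\mathcal P_\beta^M$, define $s(x)\in(\mathbb R^G)^M$ by
$$s_m(x)\cdot\varphi_a=\mathbf 1\{x_m=a\}/u_m(a)-1.$$
A *probe* at $u$ draws $LM$ pairs $(x,x')$ of independent samples from $\pi_u$ and collects their reports $(r,r')$. It returns
$$\hat d(u)=\frac{\sqrt M}{LM}\sum_{\text{pairs}}(r-r')\,s(x).\tag{6}$$
This is a score-function gradient estimator [11].

> **Algorithm 1: ProbeSplit**
>
> **Input:** an integer $L$, and a plan with points in $\mathcal P_\beta$ and node probabilities in $M^{-1}\mathbb Z$.
>
> 1. Assign all antennas to the root. At depth $j$, let $u^j_m$ be the point at the node of antenna $m$.
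> 2. For $j=0,\dots,J-1$:
>    - Probe $u^j$.
>    - Reassign each antenna to a child of its node, so that each child receives $M$ times its probability. Among these assignments, maximize $\langle\hat d(u^j),u^{j+1}-u^j\rangle$.
> 3. Output $\hat x\sim\pi_{u^J}$.

### D. Complexity

The algorithm uses $2JLM$ reports in $J$ batches. Each probe takes $O(M^2)$ operations. Each reassignment is a transportation problem with boundedly many destinations, and reduces to sorting when $G=2$. The plan is chosen offline, and its size does not depend on $M$.

## IV. Gain Analysis

We first establish the covariance and regularity of the reward. We then show that adaptive measurements alter Gaussian comparisons only through an explicit *score field*. That field is almost affine in directions the policy has not probed heavily. Both halves of the theorem follow from these two facts.

### A. Preliminaries

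We use Gaussian concentration, the Gaussian Poincaré inequality, the Marchenko–Pastur theorem, and three further tools.

*Wishart fluctuations* [12, Thm. 1]. Let $\mathsf T_r$ be the monic polynomial satisfying $\mathsf T_r(1+c+2\sqrt c\cos\vartheta)=2c^{r/2}\cos r\vartheta$. Then
$$\operatorname{Var}\operatorname{tr}\mathsf T_r(\Psi)\to rc^r.\tag{7}$$
The hypothesis in [12] that $K-cM$ converges is met by passing to subsequences.

*Matrix martingales* [13, Sec. 2]. Let $S=\sum_t\zeta_tA_t$, where the $\zeta_t$ are standard Gaussians independent of the past and the $A_t$ are predictable symmetric matrices of size $d$. With $V=\sum_tA_t^2$,
$$\mathbb E\operatorname{tr}\exp(\theta S-\theta^2V/2)\le d\qquad(\theta\in\mathbb R).\tag{8}$$
In particular, if $\|V\|\le v$, then $\mathbb E\|S\|^2\le Cv\ln(2d)$.

*Rearrangements.* Let $\Pi$ have boundedly many cells, and let $z$ be standard Gaussian in $(\mathbb R^G)^M$. Define $\omega_\Pi(w)$ by applying $\omega$ to the empirical law of $w$ on each cell and averaging with weights proportional to cell size. Write $w'\sim w$ if $w'$ is obtained by permuting $w$ within cells. Whenever $\|w\|_\infty\le2$,
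$$\Big|\max_{w'\sim w}\langle z,w'\rangle-\omega_\Pi(w)\Big|\le\mathcal E(z).\tag{9}$$
Here $\mathcal E(z)$ is twice the weighted average of the $1$-Wasserstein distances between $N(0,I)$ and the empirical laws of $z$ on the cells. The bound holds because permutations realize the optimal coupling of two empirical laws. The law of large numbers gives $\mathbb E\mathcal E=o(1)$, and $\mathcal E$ is $2/\sqrt M$-Lipschitz.

Finally, we generate all channels linearly from a real standard Gaussian vector $W$ of dimension $2MKG$, with one block per antenna. The symbol $\nabla$ denotes differentiation in $W$. The symbol $\partial_w$ denotes differentiation in $u$ along $w$.

**Lemma 1 (Regularization).** There is a smooth function $\tilde g$ of $\Psi$, bounded by $CM$, that equals $g$ at all configurations with probability at least $1-2e^{-M}$. For all $x$ and $W$,
$$\|\nabla\tilde g(x)\|\le C,\qquad\|\nabla^2\tilde g(x)\|\le C/M.\tag{10}$$

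*Proof:* For large $C_1$, concentration and a union bound give $\max_x\|H(x)\|\le C_1$ with probability at least $1-e^{-M}$. For a unit vector $v$, we have $\Pr(\|Hv\|\le2\eta)\le(4e\eta^2)^M$. An $\eta/C_1$-net of the sphere has at most $(3C_1/\eta)^{2K}$ points. Hence the probability that $\|H\|\le C_1$ and $H$ has a singular value below $\eta$ is at most $(C\eta^{2(1-c)})^M$. For small $\eta$, this survives a union bound over the $G^M$ configurations.

With the stated probability, all spectra therefore lie in a fixed interval $[1/C_0,C_0]$. We take this interval to contain the limiting support in its interior.

Put $E=e_1(\Psi)$ and $N=\operatorname{dg}e_2(\Psi)$. The effective channel is $EN^{-1/2}$, so
$$g=\sum_k\Upsilon\big(E_{kk},N_{kk},(EN^{-1}E)_{kk}\big),\qquad\Upsilon(a,b,t)=\ln\frac{1+Pt}{1+Pt-Pa^2/b}.\tag{11}$$
Modify $e_1,e_2$ outside $[1/C_0,C_0]$ so that they are smooth, positive, and constant outside a compact set. Let $\tilde g$ be the resulting expression. The arguments of $\Upsilon$ stay in a compact set on which $b>0$ and $t\ge a^2/b$. We extend $\Upsilon$ smoothly from a neighborhood of that set.

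Call a matrix function $A(H)$ *regular* if, for every direction $V$,
$$\|A\|\le C,\qquad\|dA[V]\|_F\le C\|V\|_F,\qquad\|d^2A[V,V]\|_*\le C\|V\|_F^2.$$
Let $\mathcal H$ be the Hermitian dilation of $H$. By Duhamel's formula, $e^{it\mathcal H}$ is regular with constant $C(1+t^2)$. Fourier inversion then shows that $e_i(\mathcal H^2)$ is regular, and so is its block $e_i(\Psi)$.

Regularity is preserved by products, by $\operatorname{dg}$, and by inversion when the inverse is bounded. Thus (11) has gradient $O(\sqrt M)$ and Hessian $O(1)$ in $H$. The map $W\mapsto H(x)$ has norm $(2M)^{-1/2}$, which gives (10). ∎

Since $0\le g\le K\ln(1+P\|H\|^2)$, replacing $g$ by $\tilde g$ in both rewards and reports changes every expected gain by $o(1)$. We make this replacement and set
$$F(x)=\tilde g(x)-\mathbb E\tilde g(x),\qquad F(u)=\sum_x\pi_u(x)F(x),\qquad f=F/\sqrt M.$$

### B. Covariance and Smoothness of the Reward

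For a kernel $k$ on $\mathcal P^M$, let $\|k\|_\gamma$ be the infimum of $\sup_u\|A_u\|\sup_v\|A'_v\|$ over Hilbert-space factorizations $k(u,v)=A_u\cdot A'_v$. This is a norm, and it dominates the supremum norm. For a positive semidefinite kernel, it equals the largest diagonal value.

**Lemma 2 (Kernel).** $\big\|\operatorname{Cov}(F(u),F(v))-\xi(\langle u,v\rangle)\big\|_\gamma\to0$.

*Proof:* Let $D_1,D_2,D_3$ be the diagonal matrices of partial derivatives of $\Upsilon$ in (11). Then
$$d\tilde g=\operatorname{tr}\big[D_1dE+D_2dN+D_3(dE\,N^{-1}E+EN^{-1}dE)-\operatorname{dg}(ED_3E)N^{-2}dN\big].$$
Each diagonal entry of a regular matrix has variance $O(1/M)$. By symmetry among devices and the Marchenko–Pastur theorem, $\operatorname{dg}E$, $N$, and $\operatorname{dg}(E^2)$ are within $o(\sqrt M)$ of $\bar e_1I$, $\bar e_2I$, and $\overline{e_1^2}I$, in root-mean-square Frobenius norm. It follows in turn that $\operatorname{dg}(EN^{-1}E)$, the $D_i$, and $\operatorname{dg}(ED_3E)$ are equally close to scalar matrices.

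Substituting these scalars changes the gradient in $W$ by $o(1)$ in $L^2$. The result is $d\operatorname{tr}\chi(\Psi)$, with $\chi$ built from the modified $e_i$. Indeed, $\chi$ is the first variation, with respect to the spectral law, of
$$\Upsilon\big(\bar e_1,\bar e_2,\overline{e_1^2}/\bar e_2\big)=\ln\frac{\bar e_3}{\bar e_3-P\bar e_1^2}.$$
The Poincaré inequality gives $\operatorname{Var}(\tilde g-\operatorname{tr}\chi(\Psi))\to0$.

Let $\chi^R=\chi_0+\sum_{r=1}^R\chi_rc^{-r/2}\mathsf T_r$. The same inequality gives
$$\limsup_M\operatorname{Var}\operatorname{tr}(\chi-\chi^R)(\Psi)\le C\,\overline{\lambda\big((\chi-\chi^R)'\big)^2},$$
which vanishes as $R\to\infty$.

Now define $\mathsf C_1=\operatorname{tr}\Psi-K$ and, for $r\ge2$,
$$\mathsf C_r=\sum\prod_{l=1}^r\overline{H_{m_lk_l}}H_{m_lk_{l+1}}.$$
The sum is over distinct $m_1,\dots,m_r$ and distinct $k_1,\dots,k_r$, with $k_{r+1}=k_1$. Each monomial occurs $r$ times, and different monomials are orthogonal. Averaging over $\pi_u$ and $\pi_v$ gives
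$$\operatorname{Cov}(\mathsf C_r(u),\mathsf C_s(v))=\mathbf 1_{r=s}\frac{r\,K!}{(K-r)!\,M^{2r}}\sum_{m_l\ \text{distinct}}\ \prod_lu_{m_l}\cdot v_{m_l}.\tag{12}$$
In particular, $\operatorname{Var}\mathsf C_r(x)\to rc^r$.

By phase invariance, a monomial of degree at most $2r$ is orthogonal to $\mathsf C_r$ unless it occurs in $\mathsf C_r$. Hence $\operatorname{tr}\mathsf T_r(\Psi)-\mathsf C_r$ is orthogonal to $\mathsf C_r$, and by (7) its variance vanishes.

Consequently, $F(u)$ is within $\eta_R+o(1)$ of $\sum_{r\le R}\chi_rc^{-r/2}\mathsf C_r(u)$ in $L^2$, uniformly in $u$, where $\eta_R\to0$. This error changes the covariance by at most $C\eta_R+o(1)$ in $\|\cdot\|_\gamma$. Restoring repeated indices in (12) adds a positive semidefinite kernel with diagonal $O(1/M)$. The tail of (1) is also positive semidefinite, and its diagonal vanishes as $R\to\infty$. ∎

For $\rho=I$, the limiting covariance of the spectral statistic is that of overlapping Wishart matrices [14]. We need convergence in the stronger norm because errors will be summed over $\Theta(M)$ reports.

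**Lemma 3 (Smoothness).** Let $\Xi$ be the supremum of $|\partial_{v-u}^jf(u)|$ over $u,v\in\mathcal P^M$ and $j\in\{0,1,2\}$. Then $\mathbb E\,\Xi\le C$. Moreover, for $u\in\mathcal P_\beta^M$ and tangent $v,w$,
$$|\partial_v\partial_wf(u)|\le C_\beta\,\Xi\,\|v\|_\infty\|w\|_\infty.\tag{13}$$

*Proof:* The value $F((1-t)u+tv)$ is the average of $F((1-t)x+ty)$ over independent $x\sim\pi_u$ and $y\sim\pi_v$. It therefore suffices to treat the $G^{2M}$ pairs of configurations.

Work on the convex set $\mathcal B=\{W:\max_x\|H(x)\|^2\le C_0\}$. In (11), replace $e_1$, $e_2$, the reciprocal, and $\Upsilon$ by polynomials of degree $d$. By Jackson's theorem, their errors in $C^1$ on the relevant compact sets can be made $O(d^{-13})$.

The derivative of a Hermitian matrix function, in Frobenius norm, is bounded by the supremum of the scalar derivative. The product rule therefore gives a polynomial in the real and imaginary parts of $H$, of degree $O(d^3)$, whose gradient in $W$ is within $O(d^{-13})$ of $\nabla F$ on $\mathcal B$.

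Each monomial involves $O(d^3)$ antennas. The average of the approximate gradient over $\pi_{(1-t)x+ty}$ is thus a polynomial in $t\in[0,1]$ of degree $O(d^3)$. By Markov's polynomial inequality, two derivatives in $t$ cost a factor $O(d^{12})$. Telescoping over $d=2^i$ shows that $\partial_{y-x}^jF(x)$ is $C$-Lipschitz on $\mathcal B$.

This variable is centered and polynomially bounded in $M$, and $\Pr(\mathcal B^c)\le e^{-M}$. It therefore agrees on $\mathcal B$ with a globally $C$-Lipschitz function of mean $o(1)$. Concentration and a union bound give $\mathbb E\Xi\le C$. Inequality (13) follows by scaling and polarization. ∎

For tangent $w$, differentiating $\pi_u$ gives $\partial_wf(u)=\langle d(u),w\rangle$, where $d(u)=\sqrt M\,\mathbb E_{x\sim\pi_u}[F(x)s(x)]$.

**Lemma 4 (Probing).** Let $\mathcal N\subset\mathcal P_\beta$ be a deterministic finite set, and let $u\in\mathcal N^M$ be chosen from the history. Then
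$$\mathbb E|\hat d(u)-d(u)|^2\le C/L,\qquad\mathbb E|\hat d(u)|^2\le C,$$
where $C$ may depend on $\beta$ and $|\mathcal N|$.

*Proof:* Let $\varsigma_u^2(W)$ be the variance of $F(x)$ under $x\sim\pi_u$. Given $W$ and $u$, the estimator (6) is unbiased, with mean-square error at most $C(\varsigma_u^2+\sigma^2)/L$. Bessel's inequality gives $|d(u)|^2\le C\varsigma_u^2$. It remains to prove that $\mathbb E\max_{u\in\mathcal N^M}\varsigma_u^2\le C$.

Fix $u$. For $h$ of mean zero and unit norm in $L^2(\pi_u)$, let $F_h=\mathbb E_{x\sim\pi_u}[h(x)F(x)]$. Then $\varsigma_u=\sup_hF_h$. Put $\varsigma'_u=\sup_h\|\nabla F_h\|$.

Write $F(x)=\sum_SF_S(x)$, where $F_S$ collects the Hermite terms involving exactly the blocks of the antennas in $S$. The component $F_S(x)$ depends on $x$ only through $x_S$. By symmetry, $a_S=\mathbb E\|\nabla F_S(x)\|^2$ depends only on $|S|$. Orthogonality and Cauchy–Schwarz give
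$$\mathbb E\|\nabla F_h\|^2\le\sum_Sa_S\big\|\mathbb E_{\pi_u}[h\mid x_S]\big\|_2^2\le\frac1M\sum_S|S|a_S.$$
The second step uses the Hoeffding decomposition of $h$: a random set of size $r$ contains a given nonempty set with probability at most $r/M$. Since $F_S$ has Hermite degree at least $|S|$, (10) gives
$$\sum_S|S|a_S\le\mathbb E\|\nabla F(x)\|^2+\mathbb E\|\nabla^2F(x)\|_F^2\le C.$$

Thus the mean of the kernel $\nabla F(x)\cdot\nabla F(y)$ has operator norm at most $C/M$ on mean-zero functions. Each entry of this kernel is $C/M$-Lipschitz, so its fluctuation has expected Hilbert–Schmidt norm at most $C/M$. Hence $\mathbb E(\varsigma'_u)^2\le C/M$. Also, $\mathbb E\varsigma_u^2\le C$ by Poincaré.

For large $C$, the set $\{\varsigma_u\le C,\ \varsigma'_u\le C/\sqrt M\}$ has probability at least $1/2$. At distance $t$ from it, Taylor's formula and (10) give
$$\varsigma_u\le C\big(1+t/\sqrt M+t^2/M\big).$$
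The distance exceeds $t$ with probability at most $e^{-t^2/2}$. A union bound over $\mathcal N^M$ completes the proof. ∎

### C. The Reward after Adaptive Measurements

Let $f^\circ$ be an independent centered Gaussian field with covariance $\xi(\langle u,v\rangle)/M$. For a history of $n$ reports, put $z_t=\epsilon_t/\sigma^2$ and define the *score field*
$$\Lambda(u)=\frac1{\sqrt M}\sum_{t\le n}z_t\,\xi(\langle u,x_t\rangle).$$
Factor the kernel through a Hilbert space and use the orthogonality of martingale increments. This gives
$$\mathbb E\sup_{u\in\mathcal P^M}|\Lambda(u)|\le\frac{\xi(1)}\sigma\sqrt{\frac nM}.\tag{14}$$
The same argument bounds the first two derivatives of $\Lambda$ by $C\sqrt{n/M}$ in expectation.

A *form* $\ell$ is a signed sum of at most three functionals of the following kinds:

- $h\mapsto h(u)$, with $u\in\mathcal P^M$;
- $h\mapsto\partial_wh(u)$, with $u\in\mathcal P_\beta^M$, $w$ tangent, and $\|w\|_\infty\le2$.

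The next lemma uses the non-Gaussian interpolation of Nourdin, Peccati, and Viens [15]. The new step is to carry it out under the posterior law.

**Lemma 5 (Comparison after measurements).** Consider any policy with $n\le CM$ reports. Let its history determine at most $e^{CM}$ triples $(\ell_i,p_i,b_i)$, each consisting of a form and two numbers, with $\max_i(|p_i|+|b_i|)$ integrable. Then
$$\mathbb E\max_i(\ell_if-p_i-b_i)-\mathbb E\max_i(\ell_if^\circ-b_i)$$
lies between $\mathbb E\min_i(\ell_i\Lambda-p_i)-o(1)$ and $\mathbb E\max_i(\ell_i\Lambda-p_i)+o(1)$.

*Proof:* Replace each derivative by a difference quotient with step $\eta$. The expected maximal error is $O(\eta)$ for $f$ by (13), for $\Lambda$ by its derivative bounds, and for $f^\circ$ by a union bound. We let $\eta\to0$ last. We may therefore assume that the forms are bounded combinations of point evaluations.

*Integration by parts.* For a centered function $A$ of $W$, define
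$$U_A=\int_0^1\mathbb E'\,\nabla A\big(sW+\sqrt{1-s^2}\,W'\big)\,ds,$$
where $\mathbb E'$ integrates over an independent copy $W'$. Under the prior, $\mathbb E[Ah]=\mathbb E[U_A\cdot\nabla h]$.

For a fixed history, $z_t=(r_t-\tilde g(x_t))/\sigma^2$ is a function of $W$. The log-likelihood has gradient $Y=\sum_tz_t\nabla F(x_t)$. Hence, for functions $A$ and $h$ selected by the history, with $A$ centered under the prior,
$$\mathbb E[Ah]=\mathbb E\big[U_A\cdot(\nabla h+hY)\big].\tag{15}$$
Also, $\mathbb E\|Y\|^2\le CM$.

Let $\Gamma(u,v)=U_{F(u)}\cdot\nabla F(v)$. Its prior mean is $\Sigma(u,v)=\operatorname{Cov}(F(u),F(v))$. By (10), $\Delta=\Gamma-\Sigma$ is $C/M$-Lipschitz. Its supremum is attained at configurations, so $\mathbb E\sup|\Delta|\le C/\sqrt M$.

*Interpolation.* Fix $B>0$ and set
$$\mathcal I(s)=\frac1{BM}\,\mathbb E\ln\sum_i\exp\Big(BM\big[\sqrt s\,(\ell_if-p_i)+\sqrt{1-s}\,\ell_if^\circ-b_i\big]\Big).$$
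Its endpoints are within $C/B$ of the two expected maxima. Let $\nu_i$ be the normalized exponential weights, so that $\sum_i\|\nabla\nu_i\|\le CB\sqrt M$. We have
$$\mathcal I'(s)=\frac{\mathbb E\sum_i\nu_i(\ell_if-p_i)}{2\sqrt s}-\frac{\mathbb E\sum_i\nu_i\ell_if^\circ}{2\sqrt{1-s}}.$$
Apply (15) to the first term and Gaussian integration by parts to the second. The contributions from differentiating $\nu_i$ are the same expression in $\Gamma$ and in $\xi$. By Lemma 2 and the bound on $\Delta$, they cancel up to $o(1)$. Thus
$$\mathcal I'(s)=\frac1{2\sqrt s}\,\mathbb E\sum_i\nu_i\Big(\frac1{\sqrt M}\sum_tz_t\,\ell_i\Gamma(\cdot,x_t)-p_i\Big)+o(1).\tag{16}$$

Split $\Gamma=\xi+(\Sigma-\xi)+\Delta$. The first part gives $\ell_i\Lambda$. With the factorization supplied by Lemma 2, the second part contributes at most
$$CM^{-1/2}\sup_u\|A_u\|\;\mathbb E\Big\|\sum_tz_tA'_{x_t}\Big\|=o(1).$$

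*The fluctuating part.* Put $\Delta_{it}=\ell_i\Delta(\cdot,x_t)$. Apply (15) again, now with $A=\Delta_{it}$ and $h=\nu_iz_t$:
$$\mathbb E\sum_{i,t}\nu_iz_t\Delta_{it}=\mathbb E\sum_i\Big(\sum_tz_tU_{\Delta_{it}}\Big)\cdot(\nabla\nu_i+\nu_iY)-\frac1{\sigma^2}\mathbb E\sum_{i,t}\nu_iU_{\Delta_{it}}\cdot\nabla F(x_t).\tag{17}$$
The last term is $O(n/M)$. For the other term, note that
$$\nabla\Delta_{it}=(\nabla U_{\ell_iF})^{\mathsf T}\nabla F(x_t)+\nabla^2F(x_t)\,U_{\ell_iF}.$$
Therefore $\max_i\|\sum_tz_tU_{\Delta_{it}}\|$ is at most an average of
$$\frac CM\Big\|\sum_tz_t\nabla F(x_t)\Big\|+C\Big\|\sum_tz_t\nabla^2F(x_t)\Big\|,\tag{18}$$
where the derivatives are evaluated at the interpolated points defining $U$, and the $z_t$ keep their actual values.

Given $(W,W')$, both sums in (18) are martingales. By (8) and (10), the root mean square of (18) is $O(\sqrt{(\ln M)/M})$. Cauchy–Schwarz bounds (17) by $O(\sqrt{\ln M})$, which is negligible after division by $\sqrt M$.

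Hence the expectation in (16) equals $\mathbb E\sum_i\nu_i(\ell_i\Lambda-p_i)+o(1)$, uniformly in $s$. Integrate over $s$, and then let $B\to\infty$. ∎

**Lemma 6 (Flatness of the score field).** Let $I$ be a fixed set of at most $CM$ report indices, and let $\Lambda_I$ be their contribution to $\Lambda$. For $t\in I$, let $y_t$ be determined before $\epsilon_t$, with $|y_t|\le2$. Put
$$\Theta^2=M^{-2}\sum_{s,t\in I}\langle y_s,y_t\rangle^2.$$
There is a random variable $D$ such that
$$|\partial_v\partial_w\Lambda_I(u)|\le D|v||w|$$
for all $u\in\mathcal P^M$ and all $v,w$ orthogonal to every $x_t-y_t$. For every $\theta>0$,
$$\mathbb ED^{10}\le C\big(\theta^{10}\,\mathbb E\Theta^{10}+\theta^{-8}\big).$$
If $I$ consists of probe reports and $x_t-y_t$ is the center of the probe, then $\mathbb ED=o(1)$.

*Proof:* Factor $\xi''(\langle u,x\rangle)=\Phi(u)\cdot\Phi(x)$. For the stated $v,w$,
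$$\partial_v\partial_w\Lambda_I(u)=M^{-1/2}\sum_tz_t\langle v,y_t\rangle\langle w,y_t\rangle\,\Phi(u)\cdot\Phi(x_t).$$
We may thus take $D=C\|S\|$, where $S$ is the symmetric dilation of the finite-dimensional operator
$$M^{-1/2}\sum_tz_t\,y_t\,\big(y_t\otimes\Phi(x_t)\big)^{\mathsf T}.$$
Its variance matrix satisfies $\operatorname{tr}V\le C$ and $\|V\|\le\|V\|_F\le C\Theta$.

Put $X=\theta S-\theta^2V/2$. Since $\operatorname{tr}S=0$, inequality (8) gives $\mathbb E\operatorname{tr}(e^X-I-X)\le C\theta^2$. Since $e^x-1-x\ge x_+^{10}/10!$, we obtain
$$\mathbb E\big(\theta\|S\|-C\theta^2\Theta\big)_+^{10}\le C\theta^2,$$
which is the moment bound.

In a probe, the components of $y_t$ are conditionally independent and centered. Hence $\mathbb E\langle y_s,y_t\rangle^2\le C/M$ for $s<t$. Thus $\Theta$ is bounded and tends to zero in $L^2$. Let $M\to\infty$ and then $\theta\to\infty$. ∎

We also record a Gaussian computation. Suppose that $u,u'$ are $\Pi$-measurable and that $\langle u-u',u'\rangle=0$. Differentiating the covariance of $f^\circ$ gives, as processes indexed by $w\perp\Pi$,
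$$\partial_wf^\circ(u)-\partial_wf^\circ(u')\ \overset d=\ \sqrt{\xi'(|u|^2)-\xi'(|u'|^2)}\;\langle z,w\rangle,\tag{19}$$
with $z$ standard Gaussian. The terms containing $\xi''$ vanish because $w$ is orthogonal to $u$ and $u'$. The identity also holds when both terms involving $u'$ are omitted.

### D. Main Result

**Theorem 1.** Fix $c$, $\rho$, $P$, $\sigma$, and one of the three precoders.

(a) For every $\varepsilon>0$, there is $\alpha<\infty$ such that, for all large $M$, ProbeSplit with suitable inputs uses at most $\alpha M$ reports and attains
$$\mathbb E\,g(\hat x)-\bar g\ge(\mathsf A-\varepsilon)\sqrt M.$$

(b) For every $\alpha>0$,
$$\limsup_{M\to\infty}\mathsf G_M(\lfloor\alpha M\rfloor)\le\min\big\{\mathsf A,\ \xi(1)\sqrt\alpha/\sigma\big\}.$$

In particular, $\mathsf A$ is exactly the supremum of the normalized gains attainable with $O(M)$ reports.

*Proof:* Throughout, $w^j=u^{j+1}-u^j$, and any term involving $u^{-1}$ is omitted.

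**(a) Achievability.** Choose a plan with value above $\mathsf A-\varepsilon/2$. On a fixed tree, the value is continuous in the leaf points and the positive leaf probabilities. We may therefore move the leaves into some $\mathcal P_\beta$ and, for large $M$, round their probabilities to multiples of $1/M$. After the internal points are recomputed, the value still exceeds $\mathsf A-\varepsilon/2$.

Let $\Pi_j$ group the antennas by their node at depth $j$. The admissible increments at that depth form one rearrangement class $\mathcal O_j$. Its members satisfy $w\perp\Pi_j$ and $|w|\le1$. They share a value $\omega_j=\omega_{\Pi_j}(w)$, which is the expectation appearing in (3).

All probes through round $j$ have $\Pi_j$-measurable centers. Apply Lemmas 5 and 6 after that round, to a single form. They give
$$\mathbb E\big[f(u^{j+1})-f(u^j)-\partial_{w^j}f(u^j)\big]=o(1).$$
By the choice of $w^j$ and Lemma 4,
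$$\mathbb E\,\partial_{w^j}f(u^j)\ge\mathbb E\max_{w\in\mathcal O_j}\big[\partial_wf(u^j)-\partial_wf(u^{j-1})+\langle\hat d(u^{j-1}),w\rangle\big]-C/\sqrt L.$$
Now apply Lemma 5 to the history *before* round $j$. Both $w$ and $w^{j-1}$ are orthogonal to all earlier probe centers, so Lemma 6 makes the score term $o(1)$. For $j=0$, that history has no reports. By (19), the expected maximum equals
$$\mathbb E\max_{w\in\mathcal O_j}\big\langle\sqrt{\tau_j}\,z+\hat d(u^{j-1}),w\big\rangle+o(1).$$
Choose $w$ to maximize $\langle z,w\rangle$ alone. This choice is uniform on $\mathcal O_j$ given the history, so it has conditional mean zero. By (9), the last display is at least $\sqrt{\tau_j}\,\omega_j-o(1)$.

Finally, $\mathbb Ef(u^0)=0$ and $\mathbb Ef(\hat x)=\mathbb Ef(u^J)$. Summing over $j$ and taking $L$ large proves (a).

**(b) Converse.** Apply Lemma 5 to the single form $h\mapsto h(\hat x)$ and use (14). This gives the bound $\xi(1)\sqrt\alpha/\sigma$. To obtain the bound $\mathsf A$, we extract a plan from an arbitrary policy.

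*Step 1: Construct the partitions.* Fix $\beta,\delta\in(0,1/2)$ and an integer $J$. Cut the policy's reports into $J$ consecutive blocks whose sizes differ by at most one. We insert additional probes, which the policy ignores, and build partitions in the spirit of weak regularity [16].

Say that $\Pi$ *resolves* a vector $e$ to precision $\eta$ if, in each cell, the $e_m$ either all have norm above $1/\eta$ or lie within $\eta$ of one another. This can be arranged by splitting each cell into boundedly many parts. It implies
$$|\langle e,w\rangle|\le2\eta(1+|e|^2)\qquad(w\perp\Pi,\ \|w\|_\infty\le2).\tag{20}$$

Let $\Pi_0$ be trivial, and let $\mathcal N$ be a finite net of $\mathcal P_\beta$. For $j=1,\dots,J$, stage $j$ proceeds as follows.

1. Probe every $\Pi_{j-1}$-measurable point of $\mathcal N^M$, with parameter $L_j$.
2. Run block $j$. Let $Q_j$ be the average over this block of the operators $w\mapsto\langle x_t,w\rangle x_t$. It has trace one.
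3. Refine $\Pi_{j-1}$ to $\Pi_j$ by resolving, to precision $\eta_j$, all the new probe estimates and an orthonormal family of eigenvectors for the at most $J$ eigenvalues of $Q_j$ above $1/J$. For $j=J$, also make $\hat x$ measurable.

The numbers of cells are bounded independently of $M$, so the total number of reports is $O(M)$. We allow empty cells, which makes all counts deterministic. Requiring $16\eta_j^2\le1/J$ gives
$$\langle w,Q_jw\rangle\le2/J\qquad(w\perp\Pi_j,\ |w|\le1,\ \|w\|_\infty\le2).\tag{21}$$

*Step 2: Bound the score field.* For a report $t$ in block $i$, set $y_t=x_t-\Pi_{i-1}x_t$. If $s$ lies in an earlier block $i'$, then $y_t\perp\Pi_{i'}$ and $\langle y_s,y_t\rangle=\langle x_s,y_t\rangle$. Thus (21) controls pairs from different blocks. Pairs within a block make up a fraction at most $2/J$ of all pairs. Hence $\Theta^2\le4\alpha^2/J$.

Let $\Lambda_j$ be the score field after stage $j$. Let $D_j$ be the supremum of $|\partial_v\partial_w\Lambda_j(u)|$ over $u\in\mathcal P^M$ and unit vectors $v,w\perp\Pi_{j-1}$. Apply Lemma 6 to the policy's reports with $\theta=J^{1/4}$, and separately to the probes. This gives
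$$\mathbb E(D_j-\delta)_+\le C\delta^{-9}J^{-2}+o(1),\tag{22}$$
with $C$ independent of $\beta$, $\delta$, and $J$.

*Step 3: Decompose the gain.* Let $u^J_m=(1-\beta)\varphi_{\hat x_m}+\beta\bar\varphi$, and put $u^j=\Pi_ju^J$. For a uniformly chosen antenna $m$, the sequence $X_j=u^j_m$ is a plan with $q_j=|u^j|^2$. Therefore, in every realization,
$$\sum_j\sqrt{\tau_j}\,\omega_{\Pi_j}(w^j)\le\mathsf A,\qquad\sum_j|w^j|^2\le1.\tag{23}$$

Given $\Pi_j$, the vector $u^j$ is determined by the number of antennas in each cell that $\hat x$ places at each position. It thus has polynomially many possible values, each of which determines the earlier $u^i$. The increment $w^j$ is determined by $\hat x$ and $\Pi_{j+1}$, so it has $e^{O(M)}$ possible values.

In particular, $\mathbb Ef(u^0)=o(1)$ by concentration. Lemma 3 gives $\mathbb E|f(\hat x)-f(u^J)|\le C\beta$. We now write $f(u^{j+1})-f(u^j)=O_j+R_j+I_j$, where
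$$\begin{aligned}O_j&=\partial_{w^j}f(u^{j-1}),\\ R_j&=f(u^{j+1})-f(u^j)-\partial_{w^j}f(u^j),\\ I_j&=\partial_{w^j}f(u^j)-\partial_{w^j}f(u^{j-1}).\end{aligned}$$

*Step 4: The old gradient.* Stage $j$ probed a point $u$ within the mesh of $\mathcal N$ from $u^{j-1}$. Since $w^j\perp\Pi_j$, inequalities (13) and (20) give
$$|O_j|\le C_\beta\,\Xi\cdot\mathrm{mesh}+|\hat d(u)-d(u)|+2\eta_j\big(1+|\hat d(u)|^2\big).$$
Bound the last two terms by their sum over the boundedly many points probed at stage $j$. Choose the mesh first, and then choose $L_j$ and $\eta_j$ successively in $j$. By Lemmas 3 and 4, we can ensure that $\mathbb E|O_j|\le J^{-2}$.

*Step 5: The remainder.* Apply Lemma 5 after stage $j+1$ to the forms defining $R_j$. Index them by the possible values of $u^{j+1}$, and take $p=\delta|w^j|^2$ and $b=0$. There are polynomially many forms, each of variance $O(1/M)$ under $f^\circ$, so the Gaussian maximum has mean $o(1)$. On $\Lambda_{j+1}$, each form is at most $D_{j+1}|w^j|^2$. Hence
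$$\mathbb E\big[R_j-\delta|w^j|^2\big]\le\mathbb E(D_{j+1}-\delta)_++o(1).$$

*Step 6: The new gradient.* Apply Lemma 5 after stage $j$ to the forms defining $I_j$. Index them by the possible pairs $(u^j,w^j)$, and take
$$p=\delta|w^j||w^{j-1}|,\qquad b=\sqrt{\tau_j}\,\omega_{\Pi_j}(w^j).$$
For each value of $u^j$, (19) and (9) bound the Gaussian maximum in distribution by $\sqrt{\xi'(1)}\,\mathcal E(z)$. By concentration, its maximum over the polynomially many values of $u^j$ still has mean at most $o(1)$. On $\Lambda_j$, each form is at most $D_j|w^j||w^{j-1}|$. With $D_0=0$, we obtain
$$\mathbb E\big[I_j-\delta|w^j||w^{j-1}|-\sqrt{\tau_j}\,\omega_{\Pi_j}(w^j)\big]\le\mathbb E(D_j-\delta)_++o(1).$$

Summing over $j$ and using (22) and (23) gives
$$\mathbb Ef(\hat x)\le\mathsf A+C\beta+2\delta+(1+C\delta^{-9})/J+o(1),$$
uniformly over policies. Let $M\to\infty$, then $J\to\infty$, and finally $\beta,\delta\to0$. ∎

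*Remark 1 (Report noise):* The constant $\mathsf A$ does not depend on $\sigma$. Reducing the report noise by any fixed factor does not raise the limiting gain.

*Remark 2 (Scope):* The theorem concerns Rayleigh fading that is independent across segments and devices. It does not cover the sparse multipath channels and shared rail simulated in [6]. The converse covers every linear budget, but makes no claim about budgets such as $M^2$.

## V. Consequences for Array Design

### A. Speed and Energy Limits

Suppose that the channel lasts $T$ slots. Each antenna moves at most one grid step per slot, at a cost $c_{\mathrm e}\ge0$ per step. The normalized version of the objective in [6] is
$$\mathsf V_M(T)=\sup_{\text{policies}}\frac1{T\sqrt M}\,\mathbb E\sum_{t=1}^T\big[g(x_t)-\bar g-c_{\mathrm e}\|x_t-x_{t-1}\|_1\big],$$
where $\|\cdot\|_1$ counts grid steps.

**Corollary 1.** If $T\le\alpha M$, then $\limsup\mathsf V_M(T)\le\min\{\mathsf A,\xi(1)\sqrt\alpha/\sigma\}$. For every $\varepsilon>0$, there is $C_\varepsilon$ such that $T\ge C_\varepsilon(M+c_{\mathrm e}M^{3/2})$ implies $\liminf\mathsf V_M(T)\ge\mathsf A-\varepsilon$.

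*Proof:* For the upper bound, apply Theorem 1(b) to each $x_t$.

For the lower bound, run ProbeSplit with accuracy $\varepsilon/2$, discard the reports received in transit, and hold the output. Each of its $O(M)$ moves takes at most $G$ slots and costs at most $c_{\mathrm e}GM$. By Lemma 3, each slot spent learning loses $O(\sqrt M)$ in expectation. The total loss is $O(M^{3/2}+c_{\mathrm e}M^2)$, which is at most $\varepsilon T\sqrt M/2$ for large $C_\varepsilon$. ∎

When $c_{\mathrm e}=O(M^{-1/2})$, the critical channel lifetime is therefore of order $M$. For fixed $c_{\mathrm e}>0$, we locate it only between $M$ and $M^{3/2}$.

### B. Dependence on the Loading

**Corollary 2.** For each precoder, $\mathsf O_M$ is bounded above and away from zero for large $M$. Let $\mathsf R$ be any limit point of $\mathsf A/\mathsf O_M$. Under MRT, $\mathsf R\ge G^{-1/2}$. Under ZF,
$$(1-c)^2\le\mathsf R\le C_\rho\sqrt{(1-c)\ln\frac e{1-c}},$$
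where $C_\rho$ depends only on $\rho$.

*Proof:* Lemma 5 with no reports gives $\mathsf O_M=\mathbb E\max_xf^\circ(x)+o(1)$. Since $\xi(1)-\xi(q)\le\xi'(1)(1-q)$, the Sudakov–Fernique inequality [17] gives
$$\limsup\mathsf O_M\le\omega_0\sqrt{\xi'(1)}.$$
By (5), $\mathsf R^2\ge\xi'(1/G)/\xi'(1)$. This ratio is at least $1/G$ for quadratic $\xi$. For (2), it is at least $(1-c)^3/(1+c)\ge(1-c)^4$.

There are exponentially many configurations that pairwise differ in at least $M/4$ antennas. Also, $\xi(1)-\xi(q)\ge(1-q)\xi(1)$. Sudakov's minoration [17] therefore gives
$$\liminf\mathsf O_M\ge\sqrt{\xi(1)}/C_\rho.\tag{24}$$

It remains to bound $\mathsf A$ under ZF. The ratio is invariant under scaling of $\xi$, so take $\xi(q)=q/(1-cq)^2$. Then $\xi'(q)\le2\max(1-q,1-c)^{-3}$.

For $X\in\mathcal P$,
$$1-\|X\|^2=\sum_{a\ne b}X(a)X(b)(1-|\rho_{ab}|^2)\ge\big(1-\max_aX(a)\big)/C_\rho.$$
Moreover, $\|X-\varphi_a\|\le2(1-X(a))$. The martingale property now gives, in any plan,
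$$\mathbb E\|X_{j'}-X_j\|\le C_\rho(1-q_j)\qquad(j'\ge j).$$

For dyadic $\eta\le1$, group the consecutive steps with $1-q_j\in(\eta/2,\eta]$. As in (4), their contribution is the expected inner product of two vectors. One is Gaussian, with variance at most $16\max(\eta,1-c)^{-3}$ per coordinate. The other has norm at most $2$ and mean norm at most $C_\rho\eta$. Truncating the Gaussian bounds this contribution by
$$C_\rho\max(\eta,1-c)^{-3/2}\,\eta\sqrt{\ln(e/\eta)}.$$
Steps with $q_j=1$ contribute nothing. Summing over $\eta$ gives
$$\mathsf A\le C_\rho(1-c)^{-1/2}\sqrt{\ln\frac e{1-c}}.$$
Divide by (24), in which $\sqrt{\xi(1)}=(1-c)^{-1}$. ∎

## VI. Conclusion

We determined the largest sum-rate gain that a CSI-free MA array can extract from linearly many scalar reports under Rayleigh fading. ProbeSplit approaches this gain in polynomial time, and no adaptive policy with a linear budget exceeds it. Under ZF, such a budget recovers nearly all of the oracle's gain at light loading and a vanishing fraction near full loading. The loss at heavy loading thus cannot be repaired by a better kernel or a better optimizer. The value of polynomially larger budgets, the exact lifetime threshold under a fixed energy cost, and the corresponding limits for sparse multipath channels remain open.
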